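\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\B}{\mathrm{B}}

\begin{document}

\title{A Short Proof of the Threshold Theorem for Optimal Symmetric Degradations of Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the construction of polar codes, a symmetric binary-input channel with a large output alphabet is replaced by a degradation with a small one. Let the channel be a mixture of $m$ binary symmetric channels with distinct crossover probabilities in $[0,1/2]$, and let $2\le n<m$. Jiao, Cheng, Tang and Xu showed that, among the degradations that are mixtures of at most $n$ binary symmetric channels, every one of maximum capacity merges the components into $n$ consecutive blocks. They also showed that two adjacent blocks with positive mean crossover probabilities are strictly separated by an explicit threshold. We give a short, self-contained proof of this theorem. All of its assertions are read off from the case of equality in one chain of inequalities between the binary entropy function and its tangent lines.
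\end{abstract}

\section{Introduction}
\label{sec01}
A channel quantizer reduces the size of an output alphabet while keeping as much information about the input as it can. Polar codes \cite{Arikan09} depend on this operation. Their synthetic channels have too many outputs to be evaluated directly, and Tal and Vardy \cite{Vardy13} made the construction practical by approximating these channels with smaller degraded and upgraded ones. It is therefore useful to know what a best degradation of a given size looks like.

For a binary-input discrete memoryless channel (BIDMC), Kurkoski and Yagi \cite{Yagi14} proved that some optimal quantizer merges outputs that are consecutive in likelihood ratio. They used concave programming and a theorem of Burshtein et al.\ \cite{Burshtein92}, and sketched an extension to all optimal quantizers. Their optimum need not be symmetric even when the channel is. Jiao, Cheng, Tang and Xu \cite{JCTX26} studied the problem within the class of symmetric channels. Their main result \cite[Theorem 5]{JCTX26} says that \emph{every} optimal degradation in this class merges consecutive components and obeys \emph{strict} threshold inequalities. Its proof passes through a cancellation law for degradations, three exchange operations, an intermediate family called P$^*$-degradations, and a study of two derivatives of the capacity along a transfer of mass.

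The ideas that we use instead come from quantization and clustering. Our chain of inequalities consists of the two steps of Lloyd's method \cite{Lloyd82}. The extension of these steps to entropy and other concave functions, by means of tangents, is due to \cite{Chou91,Burshtein92}; see also \cite{Banerjee05}. For randomized quantizers, Nguyen and Nguyen \cite{Nguyen19} derived a non-strict nearest-neighbour condition by differentiation. The principle that an optimal quantizer has no ties, because breaking a tie moves a centroid, is classical for Euclidean distortion; see \cite[Section 4]{Graf00} and, for a recent version, \cite[Lemma 7]{Bai26}. The closest result to our treatment of ties is that of Li, Metel and Takeda \cite{Li25} on Bregman clustering. They use an exact formula for the effect of moving one point, exclude empty clusters by a separate proposition, and assume that the centres are distinct and that the data are interior to the domain. In our setting the last assumption would exclude a noiseless component.

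The contribution of this paper is a proof of \cite[Theorem 5]{JCTX26}, in full, that needs none of these preparations. First, an estimate of a posterior probability attaches a matrix to any symmetric degradation. Second, we pad the degradation with components of weight zero, so that it has exactly $n$ distinct crossover probabilities from the start. One chain of inequalities then shows that no component is split, no block is empty, the blocks are consecutive and the thresholds are strict. No result from the works above is assumed. The matrix also gives a brief proof of the descriptions of all symmetric degradations and of those with least error probability \cite[Theorems 1 and 2]{JCTX26}. We do not revisit the results of \cite{JCTX26} on P$^*$-degradations, which are no longer needed for the main theorem, or its algorithms.

The paper is organized as follows. Section~\ref{sec02} fixes the notation, and Section~\ref{sec03} constructs the matrix. Section~\ref{sec04} treats the error probability and is not used afterwards. Section~\ref{sec05} proves the main theorem, and Section~\ref{sec06} concludes.

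\section{Preliminaries}
\label{sec02}
We mostly keep the notation of \cite{JCTX26}. We write $[n]=\{1,\ldots,n\}$ and $\overline{t}=1-t$, take logarithms to base 2, and set $0\cdot\infty=0$. The input $x$ of every BIDMC is uniform on $\{0,1\}$.

A BIDMC $W$ is a \emph{degradation} of $Q$, written $W\preccurlyeq Q$, if it is obtained by passing the output of $Q$ through an intermediate channel. Two BIDMCs are \emph{equivalent}, written $W\cong W'$, if the likelihood ratios of their outputs have the same distribution. Equivalent channels are degradations of each other. Indeed, merging the outputs of equal likelihood ratio turns both into the same channel, and this merging can be undone at random, since the law of the output given its likelihood ratio does not depend on $x$. We may thus replace any channel by an equivalent one.

Let $\B(\varepsilon)$ be the binary symmetric channel (BSC) with crossover probability $\varepsilon$. The mixture $W=\sum_{j\in[n]}p_j\B(\varepsilon_j)$ draws an index $j$ with probability $p_j\ge0$, independently of $x$, sends $x$ through $\B(\varepsilon_j)$, and outputs the index together with the received bit. Let $\mathbb{B}_n$ be the set of channels equivalent to such a mixture. Since $\B(\varepsilon)\cong\B(\overline{\varepsilon})$, we always take crossover probabilities in $[0,1/2]$. Components with equal crossover probability may be combined. The decoding error probability and the symmetric capacity of $W$ are
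\[
P_\epsilon(W)=\sum_{j\in[n]}p_j\varepsilon_j,\qquad I(W)=1-H(W),\quad\text{where } H(W)=\sum_{j\in[n]}p_jh(\varepsilon_j)
\]
and $h(s)=-s\log s-\overline{s}\log\overline{s}$ is the binary entropy function.

Throughout, $Q=\sum_{i\in[m]}q_i\B(\sigma_i)$ is the channel to be degraded. A degradation of $Q$ in $\mathbb{B}_n$ is called a \emph{$2n$-degradation}. It is \emph{C-optimal} if no $2n$-degradation of $Q$ has larger symmetric capacity.

\section{Symmetric Degradations and Their Matrices}
\label{sec03}
In this section we give a way of producing $2n$-degradations and a constraint that all of them satisfy.

For a map $f:[m]\to[n]$, let $Q_f$ be the channel obtained from $Q$ by replacing the output index $i$ with $f(i)$. It is a $2n$-degradation of $Q$, namely
\begin{equation}\label{eq:merge}
Q_f=\sum_{j\in[n]}r_j\B(\mu_j),\qquad r_j=\sum_{i:f(i)=j}q_i,\qquad r_j\mu_j=\sum_{i:f(i)=j}q_i\sigma_i,
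\end{equation}
where $\mu_j\in[0,1/2]$ is arbitrary if $r_j=0$. Suppose that there are integers $1=k_0<k_1<\cdots<k_n=m+1$ such that $f(i)=j$ exactly for $k_{j-1}\le i<k_j$. Then $Q_f$ is denoted by $D_Q^+(k_1,\ldots,k_{n-1})$.

\begin{lemma}\label{lem01}
If $W=\sum_{j\in[n]}p_j\B(\varepsilon_j)\preccurlyeq Q$, then there is a nonnegative matrix $(a_{i,j})_{m\times n}$ with row sums $q_i$ and column sums $p_j$ such that
\begin{equation}\label{eq:matrix}
p_j\varepsilon_j\ge\sum_{i\in[m]}a_{i,j}\sigma_i,\qquad j\in[n].
\end{equation}
\end{lemma}
\begin{proof}
Let $(i,y)$ be the output of $Q$, let $(j,z)$ be the output that the intermediate channel produces from it, and put $a_{i,j}=\Pr(i,j)$. Given $(i,y)$, the input $x$ differs from $y$ with probability $\sigma_i$, and it is conditionally independent of $(j,z)$. Given $(i,y,j,z)$, it therefore differs from $z$ with probability $\sigma_i$ or $\overline{\sigma_i}$, which is at least $\sigma_i$. Hence $p_j\varepsilon_j=\Pr(j,\,x\ne z)\ge\sum_ia_{i,j}\sigma_i$.
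\end{proof}

\section{Degradations of Minimum Error Probability}
\label{sec04}
Before turning to capacity, we note that Lemma~\ref{lem01} contains nearly all of \cite[Theorems 1 and 2]{JCTX26}.

\begin{theorem}\label{the01}
A channel $W=\sum_{j\in[n]}p_j\B(\varepsilon_j)$ is a degradation of $Q$ if and only if there is a matrix as in Lemma~\ref{lem01}. It is a $2n$-degradation of least decoding error probability if and only if there is such a matrix with equality in (\ref{eq:matrix}) for every $j$.
\end{theorem}
\begin{proof}
The matrix is necessary by Lemma~\ref{lem01}. Conversely, given the matrix, replace the output index $i$ of $Q$ by $j$ with probability $a_{i,j}/q_i$. The result is $\sum_jp_j\B(\nu_j)$ with $\nu_j\le\varepsilon_j$. For each $j$ with $\nu_j<\varepsilon_j$, flip the output bit with probability $(\varepsilon_j-\nu_j)/(1-2\nu_j)$. This yields $W$.

Summing (\ref{eq:matrix}) over $j$ gives $P_\epsilon(W)\ge P_\epsilon(Q)$, with equality exactly when (\ref{eq:matrix}) is an equality for every $j$. Every $Q_f$ attains this bound, so the second assertion follows.
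\end{proof}

\section{Degradations of Maximum Capacity}
\label{sec05}
In this section we prove the main theorem. For $s,t\in[0,1/2]$, let
\[
\ell_t(s)=-s\log t-\overline{s}\log\overline{t}.
\]
For $t>0$ this is the tangent to $h$ at $t$. For $t=0$ it means $\ell_0(0)=0$ and $\ell_0(s)=+\infty$ for $s>0$. The threshold of \cite{JCTX26} is
\[
\phi(a,b)=\frac{\log(\overline{a}/\overline{b})}{\log\big((\overline{a}b)/(\overline{b}a)\big)},\qquad 0<a<b\le1/2.
\]
As the next lemma shows, it is the point where two tangents cross.

\begin{lemma}\label{lem02}
The functions $\ell_t$ have the following properties on $[0,1/2]$.
\begin{enumerate}
\item[(a)] $\ell_t(s)\ge h(s)$, with equality if and only if $s=t$.
\item[(b)] $\ell_t$ is nondecreasing, and its value at a weighted mean of points is the weighted mean of its values.
\item[(c)] For $0\le a<b\le1/2$, the difference $\ell_a-\ell_b$ is nondecreasing. If $a>0$, then $\ell_a(s)-\ell_b(s)$ has the sign of $s-\phi(a,b)$.
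\end{enumerate}
\end{lemma}
\begin{proof}
The assertions about $\ell_0$ are immediate from its definition. For $t>0$, the function $\ell_t$ is affine with slope $\log(\overline{t}/t)\ge0$ and is tangent at $t$ to the strictly concave function $h$. This gives (a) and (b). For (c), note that $\ell_a(s)-\ell_b(s)=(s-\phi(a,b))\log\big((\overline{a}b)/(\overline{b}a)\big)$ and that the logarithm is positive.
\end{proof}

\begin{theorem}[{\cite[Theorem 5]{JCTX26}}]\label{the02}
Let $2\le n<m$, and let $Q=\sum_{i\in[m]}q_i\B(\sigma_i)$ with all $q_i>0$ and $0\le\sigma_1<\cdots<\sigma_m\le1/2$. If $W$ is a C-optimal $2n$-degradation of $Q$, then there are integers $1=k_0<k_1<\cdots<k_n=m+1$ such that
\[
W\cong D_Q^+(k_1,\ldots,k_{n-1})=\sum_{j\in[n]}p_j\B(\varepsilon_j),
\]
where $p_j=\sum_{k_{j-1}\le i<k_j}q_i$ and $p_j\varepsilon_j=\sum_{k_{j-1}\le i<k_j}q_i\sigma_i$. Moreover, for every $j\in[n-1]$ with $\varepsilon_j>0$,
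\begin{equation}\label{eq:threshold}
\sigma_{k_j-1}<\phi(\varepsilon_j,\varepsilon_{j+1})<\sigma_{k_j}.
\end{equation}
\end{theorem}
\begin{proof}
Write $W\cong\sum_{j\in[n]}p_j\B(\varepsilon_j)$ with $0\le\varepsilon_1<\cdots<\varepsilon_n\le1/2$. If $W$ has fewer than $n$ distinct crossover probabilities, we make up the number by adding unused values $\sigma_i$ with weight zero, which is possible since $m>n$.

Call $j$ \emph{best} for $i$ if it minimizes $\ell_{\varepsilon_j}(\sigma_i)$ over $j\in[n]$. Let $f$ be any map that assigns a best index to each $i$. With $(a_{i,j})$ from Lemma~\ref{lem01} and $r_j,\mu_j$ from (\ref{eq:merge}), we have
\begin{equation}\label{eq:chain}
\begin{split}
H(W)=\sum_jp_j\ell_{\varepsilon_j}(\varepsilon_j)
&\ge\sum_{i,j}a_{i,j}\ell_{\varepsilon_j}(\sigma_i)
\ge\sum_iq_i\ell_{\varepsilon_{f(i)}}(\sigma_i)\\
&=\sum_jr_j\ell_{\varepsilon_j}(\mu_j)
\ge\sum_jr_jh(\mu_j)=H(Q_f).
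\end{split}
\end{equation}
The first inequality follows from (\ref{eq:matrix}) and Lemma~\ref{lem02}(b), and the second from the choice of $f$. The second line uses Lemma~\ref{lem02}(b) and (a). Since $W$ is C-optimal, all three inequalities are equalities. The second then says that $a_{i,j}>0$ only if $j$ is best for $i$. The third says that $\mu_j=\varepsilon_j$ whenever $r_j>0$, that is,
\begin{equation}\label{eq:balance}
\sum_{i:f(i)=j}q_i(\sigma_i-\varepsilon_j)=0,\qquad j\in[n].
\end{equation}

Suppose that two indices $j\ne l$ are both best for some $i$. Then (\ref{eq:balance}) holds for two maps that agree except at $i$, where one takes the value $j$ and the other $l$. Subtracting the equations for $j$, and then those for $l$, gives $\varepsilon_j=\sigma_i=\varepsilon_l$, a contradiction. So $f(i)$ is the only best index for $i$. Consequently $a_{i,f(i)}=q_i$, hence $p_j=r_j$ for all $j$, and $W\cong Q_f$.

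The map $f$ is onto. Indeed, if $r_j=p_j=0$, then $\varepsilon_j$ is one of the added values $\sigma_i$, and Lemma~\ref{lem02}(a) gives $f(i)=j$, contrary to $r_j=0$.

Finally, let $j<l$. Since best indices are unique, the nondecreasing function $\ell_{\varepsilon_j}-\ell_{\varepsilon_l}$ is negative at $\sigma_i$ when $f(i)=j$ and positive at $\sigma_i$ when $f(i)=l$. Thus $f^{-1}(1),\ldots,f^{-1}(n)$ are consecutive blocks, in this order, and $Q_f=D_Q^+(k_1,\ldots,k_{n-1})$ for suitable $k_j$. Taking $l=j+1$ and $i=k_j-1,\,k_j$, we obtain (\ref{eq:threshold}) from Lemma~\ref{lem02}(c).
\end{proof}

\begin{rmk}\label{rem01}
The chain (\ref{eq:chain}) holds for every $2n$-degradation $W$, optimal or not. There are finitely many maps $f$, so a C-optimal $2n$-degradation exists, and by Theorem~\ref{the02} it is one of the channels $D_Q^+$. In \cite[Section 6]{JCTX26}, C-optimality is formally defined by comparison within the P$^*$-degradations, a family of $2n$-degradations that contains every $D_Q^+$. The maximum over that family is therefore the maximum over all $2n$-degradations, and Theorem~\ref{the02} covers that definition as well.
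\end{rmk}

\begin{rmk}\label{rem02}
The entropy enters the proof only through Lemma~\ref{lem02}. Replace $h(s)$ by $2\sqrt{s\overline{s}}$, whose tangent at $t>0$ is $s\sqrt{\overline{t}/t}+\overline{s}\sqrt{t/\overline{t}}$, and keep $\ell_0$ unchanged. The slopes are again nonnegative and strictly decreasing in $t$, and the tangents at $a$ and $b$ cross at the point $\psi=\psi(a,b)$ given by $\psi/\overline{\psi}=\sqrt{ab/(\overline{a}\,\overline{b})}$. Hence Theorem~\ref{the02} also holds for the $2n$-degradations that minimize the Bhattacharyya parameter $\sum_j2p_j\sqrt{\varepsilon_j\overline{\varepsilon_j}}$, with $\psi$ in place of $\phi$. This geometric-mean threshold is the one in Massey's condition for cutoff-rate quantization \cite{Massey74}.
\end{rmk}

\section{Conclusions}
\label{sec06}
We have reproved the structure theorem of \cite{JCTX26} for the capacity-maximizing degradations of a mixture of $m$ BSCs among mixtures of at most $n$ BSCs, where $2\le n<m$. The proof uses one posterior estimate and the strict concavity of the binary entropy function. It also explains the form of the result. The threshold $\phi$ is the point where two tangents cross, and the inequalities are strict because a component at that point could join either block without changing the mean of either.

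\end{document}
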